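# Tight Bounds on Batched Deliberation for Independent, Repeatable Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the price of ignoring intermediate results during deliberation. In the basic model of Einav and Fehling, a strategy makes $K$ free evaluations of independent, repeatable methods with known distributions of nonnegative integer solution cost. It tests each result before choosing the next method, and finally executes the cheapest solution or a default of cost at most $V$. We determine, as $V\to\infty$, how many evaluations a strategy that never tests needs in the worst case to match the optimal expected cost. For fixed $K\ge2$ the number is $(1+o(1))\ln\ln V/\ln^{(K+1)}V$, where $\ln^{(t)}$ is the $t$-fold logarithm. It is $\Theta(\ln\ln V)$ when $K=\ln^*V+O(1)$, and $(1+o(1))(K-\ln^*V)\ln\ln V$ when $K-\ln^*V\to\infty$. When $K/\ln\ln V\to\infty$, a strategy working in a fixed number $R$ of batches needs $(1+o(1))K\ln^{(R+1)}V$ evaluations in the worst case, and $O(K)$ evaluations suffice exactly when $R\ge\ln^*V-O(1)$.

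## 1 Introduction

This paper concerns the price of ignoring intermediate results during deliberation. Einav and Fehling [6] construct optimal generate-and-test strategies by dynamic programming. Such a strategy is entirely sequential. After every evaluation it consults a table, indexed by the number of steps left and the best cost found so far.

A natural improvement would be to remove the tests. A fixed list of methods needs no table and can be evaluated in parallel. We show how far this improvement can go in the basic case of [6, Section 4], where evaluations are limited in number but carry no other cost.

Let $V$ bound the cost of the default solution, and let $\ln^*V$ be the least $t$ with $\ln^{(t)}V\le1$. As $V\to\infty$, the length of list needed in the worst case to match $K\ge 2$ optimal steps is as follows.

| Range of $K$ | Length of the list |
|---|---|
| $\ln^*V-K\to\infty$ | $(1+o(1))\,\ln\ln V/\ln^{(K+1)}V$ |
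| $K=\ln^*V+O(1)$ | $\Theta(\ln\ln V)$ |
| $K-\ln^*V\to\infty$ | $(1+o(1))\,(K-\ln^*V)\ln\ln V$ |

The lower bounds do not depend on asking for an exact match. In the first and third ranges, a list shorter by a fraction $\varepsilon$ can be worse by a factor $\exp((\ln V)^\delta)$, where $\delta>0$ depends only on $\varepsilon$.

The reason for these functions is as follows. Events of probability as small as $1/V$ affect the expected cost, and the logarithms of these probabilities span about $\ln\ln V$ scales. A list must protect against every scale, while a strategy that tests can learn which scale matters. We show that one test is worth a reduction from $\ell$ scales to about $\ln\ell$, and no more. The same principle gives the tradeoff for several batches.

Section 2 gives a motivating example and Section 3 states the problem. Section 4 constructs short lists, and Section 5 constructs instances showing that their length is asymptotically optimal. Section 6 treats several batches. Section 7 reviews related work, and Section 8 gives a summary and open problems.

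## 2 Motivating Example

Suppose that a circuit must be laid out, and that a library of randomized layout heuristics is available. Some give a mediocre layout almost surely. Others often give an excellent layout but sometimes fail. A run takes a night, and different runs are independent.

An engineer with one machine and $K$ nights can follow the optimal strategy of [6], inspecting the result each morning and choosing the next heuristic accordingly. A second engineer has a cluster, but only one night, or perhaps $R$ nights. How many runs must the second engineer make to do as well as the first, whatever the library contains?

## 3 Problem Statement

An instance consists of a finite nonempty set of methods and a positive integer $Cost^{Alt}$. Evaluating a method takes one *step*. Its *outcome*, the cost of the solution produced, is drawn from a known distribution with rational probabilities on finitely many nonnegative integers.

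**Assumption 1** *A method may be evaluated any number of times, and all evaluations are independent.*

The *result* $Y$ of a strategy is the minimum of $Cost^{Alt}$ and its outcomes. A strategy is *$K$-bound* if it always takes at most $K$ steps. Let $C^K$ be the least value of $E(Y)$ over $K$-bound strategies. This is the quantity $C^K(Cost^{Alt})$ of [6]. Extra steps never increase $Y$, so we may assume when convenient that exactly $K$ steps are taken.

Strategies may use private random coins. This does not change any optimum, since the coins can be fixed at their best value.

**Definition 3.1** *An $R$-batch strategy chooses a list of methods, evaluates the whole list, and then observes the outcomes, at most $R$ times. A list and its length may depend on earlier batches. A 1-batch strategy is called blind.*

**Definition 3.2** *$N_R(K,V)$ is the least $N$ such that every instance with $Cost^{Alt}\le V$ has an $N$-bound $R$-batch strategy of expected cost at most $C^K$.*

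This number is nondecreasing in $K$ and nonincreasing in $R$. Throughout, $V\ge16$ and
$$L=\ln\ln V.$$
Limits are taken as $V\to\infty$, and $K$ and $R$ may depend on $V$. We write $\exp^{(t)}$ for the $t$-fold exponential.

**Definition 3.3** *A threshold is an integer $x$ with $0\le x<Cost^{Alt}$. The hazard of a strategy is the nondecreasing function $H(x)=-\ln P(Y>x)\in[0,\infty]$ on thresholds.*

Thus
$$E(Y)=\sum_x e^{-H(x)}. \tag{1}$$

Two $R$-batch strategies can be run *side by side*, with independent coins and each ignoring the other. The combination is an $R$-batch strategy. The step bounds add, and so do the hazards.

The hazard of a method is that of a single evaluation. Let $h^*(x)$ be the largest hazard of any method at $x$, and call a method attaining it *best at $x$*. Given any history, the next outcome exceeds $x$ with probability at least $e^{-h^*(x)}$. Hence every $k$-bound strategy satisfies
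$$H(x)\le k\,h^*(x). \tag{2}$$

## 4 Blind Strategies: Upper Bounds

### 4.1 Reduction to a Window of Hazards

**Definition 4.1** *For $a,\ell>0$, a strategy with hazard $G$ covers a function $H$ on the window $(a,\ell)$ if, at every threshold,*
$$G(x)\ge\min\{H(x),\,ae^{\ell}\}-a .$$

One window of length $L$ is all that has to be covered.

**Lemma 4.1** *Let $H$ be the hazard of an optimal $K$-bound strategy $S$. Suppose that for every $a\ge1$ some $N$-bound $R$-batch strategy covers $H$ on $(a,L)$. Then some $(N+5K)$-bound $R$-batch strategy has expected cost at most $C^K$.*

**Proof:** We run three components side by side and denote the total hazard by $G$.

The first component repeats the following blind step $2K$ times, independently. Simulate $S$ using private coins, pick one of its $K$ steps uniformly, and evaluate the method used there. If $X_1,\dots,X_K$ are the outcomes of $S$, this evaluation is at most $x$ with probability
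$$\frac1K\sum_{t}P(X_t\le x)\ge\frac{1-e^{-H(x)}}K .$$
The component therefore has hazard at least $2(1-e^{-H(x)})$, which is at least $H(x)$ wherever $H(x)<1$. If $H<1$ everywhere, we are done.

Otherwise let $x_1$ be the first threshold with $H(x_1)\ge1$, and put $a=H(x_1)$. The second component evaluates a method best at $x_1$ a total of $3K$ times. By (2) its hazard is at least $3a$ for $x\ge x_1$. If $a=\infty$, we are done.

The third component covers $H$ on $(a,L)$. For $x\ge x_1$ we now have $G(x)\ge\min\{H(x),a\ln V\}+2$. Since $V^{1-a}\le e^{1-a}=e\cdot e^{-H(x_1)}$,
$$\sum_{x\ge x_1}e^{-G(x)}\le e^{-2}\Big(\sum_{x\ge x_1}e^{-H(x)}+V^{1-a}\Big)\le\frac{1+e}{e^2}\sum_{x\ge x_1}e^{-H(x)} .$$
As $1+e<e^2$, the claim follows from (1). ∎

### 4.2 Covering a Window

Our first cover uses only the best method at each threshold.

**Lemma 4.2** *Let $k\ge1$ be an integer and let $a,\ell>0$.*

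*(a) Some blind strategy with at most $(k+1)\ell+1$ steps covers $kh^*$ on $(a,\ell)$.*

*(b) Some blind strategy with at most $(k+1)(\ell+1)$ steps has hazard at least $\min\{kh^*(x),ae^\ell\}$ wherever $kh^*(x)\ge a$.*

**Proof:** Put $a_j=a(1+1/k)^j$ and $J=\lceil\ell/\ln(1+1/k)\rceil\le(k+1)\ell+1$. For $j=0,\dots,J-1$, find the first threshold with $kh^*\ge a_j$, if there is one, and evaluate once a method best there. This evaluation has hazard at least $a_j/k=a_{j+1}-a_j$ wherever $kh^*\ge a_j$. These contributions telescope, and $a_J\ge ae^\ell$, which proves (a). For (b), add $k$ further evaluations of the method chosen for $j=0$. ∎

To do better we must use the structure of the strategy being imitated.

**Definition 4.2** *$f_k(\ell)$ is the least positive integer $N$ with the following property. In every instance and for every $a>0$, the hazard of every randomized $k$-bound strategy is covered on $(a,\ell)$ by some randomized $N$-bound blind strategy.*

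The function $f_k$ is nondecreasing. A 1-bound strategy is blind, so with (2) and Lemma 4.2(a) we have
$$f_1(\ell)=1,\qquad f_k(\ell)\le(k+1)\ell+1. \tag{3}$$

The next lemma removes the first test.

**Lemma 4.3** *For all integers $k\ge2$ and $\rho\ge2$,*
$$f_k(\ell)\le4\rho+\Big(\frac{\ell}{\ln\rho}+2\Big)f_{k-1}(\ln(4\rho)).$$

**Proof:** Let $S$ be a $k$-bound strategy with hazard $H$. Let $X_1$ be its first outcome, and put $h(x)=-\ln P(X_1>x)$.

For a threshold $y$ with $h(y)<\infty$, define a $(k-1)$-bound strategy $S^y$. It privately draws the coins of $S$ and a fictitious first outcome, jointly conditioned on $X_1>y$, and then performs steps $2,\dots,k$ of $S$. Let $H^y$ be its hazard. For $x\le y$, the result of $S$ exceeds $x$ whenever $X_1>y$ and all later outcomes exceed $x$. Hence
$$H(x)\le h(y)+H^y(x)\qquad(x\le y). \tag{4}$$

Fix $a>0$. Put $u_j=a\rho^j/4$ for $j=-1,0,\dots,\lfloor\ell/\ln\rho\rfloor$. If some threshold has $h\le u_j$, let $y_j$ be the last such threshold. Let $B_j$ be a blind strategy that covers $H^{y_j}$ on $(u_j,\ln(4\rho))$ in $f_{k-1}(\ln(4\rho))$ steps. By (4), its hazard $G_j$ satisfies
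$$G_j(x)\ge\min\{H(x),4\rho u_j\}-2u_j\qquad\text{whenever }h(x)\le u_j. \tag{5}$$

Run all the $B_j$ side by side with $4\rho$ independent copies of the first step of $S$. This uses at most the stated number of steps.

Fix $x$ and put $t=\min\{H(x),ae^\ell\}$. If $t<a$ there is nothing to prove. Otherwise choose $j\ge0$ in the above range with $4u_j\le t<4\rho u_j$. We show that the total hazard at $x$ is at least $t$.

- If $h(x)>u_j$, the copies of the first step contribute more than $4\rho u_j>t$.
- If $u_{j-1}<h(x)\le u_j$, then $B_j$ contributes at least $t-2u_j$ by (5). The copies contribute at least $4\rho u_{j-1}=4u_j$.
- If $h(x)\le u_{j-1}$, then $B_j$ again contributes at least $t-2u_j$. By (5), $B_{j-1}$ contributes at least $4u_j-2u_{j-1}\ge2u_j$. ∎

The losses stay bounded however often this lemma is applied.

**Lemma 4.4** *There is a constant $z_0\ge3$ such that, if $0\le d<k$ and $z=\ln^{(d)}\ell\ge z_0$, then*
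$$\frac{f_k(\ell)}{\ell}\le e^{2/\sqrt z}\,\frac{f_{k-d}(z)}{z}.$$

**Proof:** For large $\ell$ take $\rho=\lfloor\ell/(\ln\ell)^2\rfloor$, so that $4\rho\le\ell$. Lemma 4.3 and $f_{k-1}\ge1$ give
$$\frac{f_k(\ell)}\ell\le\Big(\frac4{\ln\ell}+\frac{\ln\ell}{\ln\rho}+\frac{2\ln\ell}\ell\Big)\frac{f_{k-1}(\ln\ell)}{\ln\ell}.$$
The factor in parentheses is $1+O(\ln\ln\ell/\ln\ell)$. For a suitable $z_0$ it is at most $1+(\ln\ell)^{-1/2}$ whenever $\ln\ell\ge z_0$.

Apply this inequality $d$ times. The values of $\ln\ell$ that occur are $\exp^{(i)}(z)\ge4^iz$ for $0\le i<d$. The product of the factors is at most $\exp(\sum_i2^{-i}/\sqrt z)\le e^{2/\sqrt z}$. ∎

**Theorem 4.1**

*(a) For all $K$ and $V$, $N_1(K,V)\le(K+1)L+5K+1$.*

*(b) If $K\ge2$ and $\ln^*V-K\to\infty$, then $N_1(K,V)\le(1+o(1))L/\ln^{(K+1)}V$.*

*(c) For every $\varepsilon>0$ there is a constant $c$ such that, for all large $V$ and all $K\ge\ln^*V$,*
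$$N_1(K,V)\le(1+\varepsilon)(K-\ln^*V+c)L.$$

**Proof:** Lemma 4.1 gives $N_1(K,V)\le f_K(L)+5K$, so (a) follows from (3).

For (b), apply Lemma 4.4 with $d=K-1$. Here $z=\ln^{(K+1)}V\to\infty$, so $f_K(L)\le(1+o(1))L/z$. Also $5K=o(L/z)$, because $K\le\ln^*V$ and $z\le\ln L$.

For (c), fix $Z\ge z_0$ with $e^{2/\sqrt Z}\le1+\varepsilon/2$. Let $d$ be the largest integer with $\ln^{(d)}L\ge Z$. Then $\ln^*V-d$ is positive and bounded in terms of $Z$. Lemma 4.4 and (3) give $f_K(L)\le(1+\varepsilon/2)(K-d+2)L$. Finally, $5K\le(\varepsilon/2)(K-\ln^*V+1)L$ for large $V$. ∎

### 4.3 Numerical Example

The example of [6, Section 4.2] has $Cost^{Alt}=2$ and two methods. Their probabilities of exceeding the thresholds $(0,1)$ are $(.6,.1)$ for $M_1$ and $(.5,.4)$ for $M_2$. The optimum is $C^3=.153$.

The best list of three methods is $M_1,M_2,M_2$, which by (1) costs $.15+.016=.166$. Appending another $M_2$ lowers this to $.0814$. Here one extra step pays for all the tests. The next section constructs instances where many more are needed.

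## 5 Blind Strategies: Lower Bounds

Fix $\eta\in(0,1/10)$. Implied constants may depend on $\eta$. Our instances have $n=O(L)$ *rungs*, with *targets*
$$(\ln V)^\eta=\tau_1<\tau_2<\dots<\tau_n\le\ln V .$$
Put $w_j=\lceil e^{(1-\eta)\tau_j}\rceil$, $v_0=0$, $v_j=w_1+\dots+w_j$, and $Cost^{Alt}=v_n$. For large $V$ we have $v_n\le2nV^{1-\eta}\le V$.

All outcomes lie in $\{v_0,\dots,v_n\}$. A strategy *misses* rung $j$ if $Y\ge v_j$, so
$$E(Y)=\sum_jw_j\,P(\text{rung } j\text{ is missed}). \tag{6}$$
We write $h[j]$ for a hazard at the threshold $v_j-1$. Any finite values $0\le h[1]\le\dots\le h[n]$ define a method.

In each construction we prove that
$$C^K\le e^{O(L)},\quad\text{while every competing strategy costs at least }e^{\eta\tau_1}. \tag{7}$$
For large $V$ the ratio of these costs exceeds $\exp((\ln V)^{\eta/2})$.

We use real probabilities, which can afterwards be perturbed to rational ones. The strict bound on the ratio survives, since it involves finitely many deterministic strategies, each with cost continuous in the probabilities.

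### 5.1 Ladders

Fix an integer $k\ge1$ and a ratio $q$ with $1<q\le1/\eta$. The *rung method* of $j$ has hazard $0$ below rung $j$, and hazard $\tau_j/k$ at $j$ and above. It either *fails*, with probability $e^{-\tau_j/k}$ and outcome $v_n$, or *succeeds*, with outcome $v_{j-1}$.

A *ladder* is a set of $s$ consecutive rungs whose consecutive targets have ratio $q$. To *descend* it, repeat the method of its top rung until it succeeds, then do the same for the next rung down, and so on. Stop when the bottom rung succeeds or after $k+s-1$ steps.

**Lemma 5.1** *The descent misses a given rung $j$ of the ladder with probability at most $\eta^{-s}e^{-(1-\eta)\tau_j}$.*

**Proof:** Let $Z_l$ be the number of failures of the method of rung $l$ before its first success. These variables are independent, and $Z_l$ is distributed as the integer part of an exponential variable of rate $\tau_l/k$. Hence $E\exp((1-\eta)\tau_jZ_l/k)\le1/\eta$ for $l\ge j$.

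If $j$ is missed, all $k+s-1$ steps were spent on rungs $l\ge j$, and at most $s-1$ of them succeeded. So the sum of $Z_l$ over these rungs of the ladder is at least $k$. Markov's inequality gives the bound. ∎

### 5.2 Routers

Descending all $n$ rungs takes at least $n$ steps. To use fewer, we add methods whose outcomes point to the one ladder worth descending.

Take $p$ ladders of $s$ rungs each, numbered $0,\dots,p-1$ from the bottom, so that $n=ps$. For an integer $m\ge2$ put
$$m_1=m,\qquad m_{t+1}=4^{m_t},\qquad P_0=1,\qquad P_t=m_1\cdots m_t .$$
A *$t$-block* consists of the ladders $i$ with a common value of $\lfloor i/P_t\rfloor$. Its *children* are the at most $m_t$ $(t-1)$-blocks inside it. Choose $d$ with $P_d\ge p$, so that there is a single $d$-block.

The boundary between two consecutive ladders has *height* $t$ if $t$ is least such that they lie in one $t$-block. Across a boundary of height $t$, let the target grow by the factor
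$$\gamma_t=2^tm_t/\eta\ \ge q.$$
This determines all the targets from $\tau_1$.

There are at most $p/P_{t-1}$ boundaries of height $t$. We have $P_t\ge2^t$, and $(\ln m_t)/P_{t-1}=(\ln4)/P_{t-2}$ for $t\ge2$. Hence
$$\sum_{t\ge1}\frac{\ln\gamma_t}{P_{t-1}}\le4\ln2+2\ln\frac1\eta+\ln m+2\ln4=\ln\frac{256m}{\eta^2}.$$
It follows that $\ln(\tau_n/\tau_1)\le p\Delta$, where
$$\Delta=(s-1)\ln q+\ln(256m/\eta^2).$$
We set $p=\lfloor(1-\eta)L/\Delta\rfloor$. Then $\tau_n\le\ln V$, as required, and $p\le L$.

Each $t$-block, for $1\le t\le d$, has one more method, its *router*. Put $k_t=\lceil\eta k/2^t\rceil$. Let the children be $B_1,\dots,B_g$ from the bottom, with top targets $T_1<\dots<T_g$. The router has hazard

- $0$ on $B_1$ and below it;
- $T_{i-1}/k_t$ on $B_i$, for $2\le i\le g$;
- the same value above the block as on $B_g$.

Its outcome is therefore either $v_j$, where $j$ is the top rung of some $B_i$ with $i<g$, or else $v_n$.

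**Lemma 5.2** *If $K\ge k+s-1+\sum_{t=1}^dk_t$, then $C^K\le2n(\eta^{-s}+d)$.*

**Proof:** Start in the $d$-block. In a $t$-block with $t\ge1$, evaluate its router $k_t$ times and take the least of these outcomes. If it belongs to the top rung of $B_i$ with $i<g$, enter $B_i$. Otherwise enter $B_g$. On reaching a single ladder, descend it.

Fix a rung $j$, and suppose that the current block contains $j$ in its child $B_i$. If a lower child is entered, an outcome below $v_j$ has been found, so $j$ is not missed. A higher child is entered with probability at most $e^{-T_i}\le e^{-\tau_j}$.

By Lemma 5.1, rung $j$ is thus missed with probability at most $(\eta^{-s}+d)e^{-(1-\eta)\tau_j}$. Now apply (6) with $w_j\le2e^{(1-\eta)\tau_j}$. ∎

The gaps $\gamma_t$ ensure that routers give no advantage to a blind strategy. Put
$$\sigma=\frac{q}{(q-1)k}.$$

**Lemma 5.3** *The hazard $G$ of a list of at most $N$ methods satisfies $\sum_jG[j]/\tau_j\le N\sigma$. If $N\le(1-2\eta)n/\sigma$, the list has expected cost at least $e^{\eta\tau_1}$.*

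**Proof:** Hazards add, so for the first claim it suffices to treat one method. Consecutive targets have ratio at least $q$. The rung method of $j$ therefore contributes $\sum_{l\ge j}\tau_j/(k\tau_l)\le\sigma$.

The router of a $t$-block contributes at most
$$\sum_{i<g}\ \sum_{l\text{ above }B_i}\frac{T_i}{k_t\tau_l}\le\frac{m_t}{k_t\gamma_t}\cdot\frac q{q-1}\le\sigma .$$
Here we used that the boundary just above $B_i$ has height $t$, and that $k_t\gamma_t\ge km_t$.

If $N\sigma\le(1-2\eta)n$, some rung has $G[j]\le(1-2\eta)\tau_j$. Its term in (6) is at least $e^{\eta\tau_j}\ge e^{\eta\tau_1}$. ∎

### 5.3 The Tight Bound

**Theorem 5.1** *Let $K\ge2$ and $V\to\infty$.*

*(i) If $\ln^*V-K\to\infty$, then $N_1(K,V)=(1+o(1))\ln\ln V/\ln^{(K+1)}V$.*

*(ii) If $K=\ln^*V+O(1)$, then $N_1(K,V)=\Theta(\ln\ln V)$.*

*(iii) If $K-\ln^*V\to\infty$, then $N_1(K,V)=(1+o(1))(K-\ln^*V)\ln\ln V$.*

*In cases (i) and (iii), for every $\varepsilon>0$ there is a $\delta>0$ with the following property. For all large $V$, on some instance with $Cost^{Alt}\le V$, every blind strategy with at most $1-\varepsilon$ times the stated number of steps costs more than $\exp((\ln V)^\delta)\,C^K$.*

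**Proof:** The upper bounds follow from Theorem 4.1, using monotonicity in $K$ for (ii).

For the lower bounds we choose the parameters so that $s$ is constant, $d\le\ln^*V$, $m_d\ge L$ (hence $P_d\ge p$), and Lemma 5.2 applies. Lemmas 5.2 and 5.3 then give (7) for all blind strategies with at most $(1-2\eta)n/\sigma$ steps.

*(i)* Take $k=s=1$, $q=1/\eta$, $d=K-1$ and $m=\max\{2,\lceil\ln^{(K)}V\rceil\}$. Then $m_d\ge\exp^{(K-2)}(m)\ge L$. Every $k_t$ equals $1$, so Lemma 5.2 requires exactly $K$ steps. We have $\Delta=\ln^{(K+1)}V+O(1)$ and $1/\sigma=1-\eta$. Since $\ln^{(K+1)}V$ tends to infinity and is at most $\ln L$,
$$(1-2\eta)\frac n\sigma\ge(1-4\eta-o(1))\frac L{\ln^{(K+1)}V}.$$

*(ii)* By monotonicity we may assume $K=\ln^*V-c$ for a constant integer $c\ge0$. Use the parameters of (i). Now $\ln^{(K)}V\le\exp^{(c)}(1)$, so $m$ and $\Delta$ are bounded, and $n/\sigma=\Omega(L)$.

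*(iii)* Take $q=1+\eta$, $m=2$, $d=\ln^*V-1$, and
$$s=\Big\lceil\eta^{-2}\ln\frac{512}{\eta^2}\Big\rceil,\qquad k=\Big\lfloor\frac{K-\ln^*V-s}{1+\eta}\Big\rfloor .$$
Then $m_d\ge\exp^{(\ln^*V-2)}(1)\ge L$. Lemma 5.2 applies because $\sum_tk_t\le\eta k+d$. We have $\Delta\le(1+\eta)\eta s$ and $1/\sigma=\eta k/(1+\eta)$, so
$$(1-2\eta)\frac n\sigma\ge\Big(\frac{(1-2\eta)(1-\eta)}{(1+\eta)^3}-o(1)\Big)(K-\ln^*V)L .$$

In (i) and (iii), take $\eta$ small in terms of $\varepsilon$, and take $\delta=\eta/2$. ∎

## 6 Strategies with Several Batches

We now allow $R$ batches. For large $K$, each additional batch replaces the overhead factor by its logarithm.

### 6.1 Narrowing the Window

Let $1\le R<\ln^*V$ and $a\ge1$. Put $U(x)=\min\{Kh^*(x),\,a\ln V\}$, and define
$$L_r=\ln^{(r+1)}V+2(R-r)+4,\qquad \rho_r=2^{R-r}(L_r+1)\ \ (r<R),\qquad\rho_R=1 .$$
Early batches cover a long window weakly. The last batch covers a short window at full strength.

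**Strategy 6.1.**

> **Init** Set $c_1=Cost^{Alt}$.
>
> **Batch $r$** For $r=1$ to $R$:
>
> - If $c_r=0$ or $U(c_r-1)=0$, halt. Otherwise set $b_r=U(c_r-1)$.
> - Evaluate the list of Lemma 4.2(b), with $k=\lceil K/\rho_r\rceil$, with $\ell=L_r$, and with $b_re^{-L_r}/\rho_r$ in place of $a$.
> - Set $c_{r+1}$ to the minimum of $c_r$ and the new outcomes.
>
> **Return** the best solution found.

**Theorem 6.1** *For all $K$ and all $1\le R<\ln^*V$,*
$$N_R(K,V)\le K\big(\ln^{(R+1)}V+11\big)+O(\ln\ln V).$$

**Proof:** Batch $r$ takes at most $(K/\rho_r+2)(L_r+1)$ steps. Since $\sum_r(L_r+1)\le L+R\ln L+O(R^2)=O(L)$, the total is at most $K(\ln^{(R+1)}V+6)+O(L)$. By Lemma 4.1 and (2), it remains to show that Strategy 6.1 has hazard at least $U(x)-a$.

Call a threshold $x<c_r$ *active* in batch $r$ if $U(x)\ge b_re^{-L_r}$. By Lemma 4.2(b), given the history, batch $r$ has hazard at least $U(x)/\rho_r$ at every active threshold.

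We also need one inequality. For $r<R$, put $i=R-r\ge1$ and $y=\ln^{(r+1)}V\ge1$. Then
$$\frac{e^{L_{r+1}}}{\rho_r}=\frac{y\,e^{2i+2}}{2^i(y+2i+5)}\ge\frac{e^{2i+2}}{2^i(2i+6)}\ge i+1. \tag{8}$$

Fix $x$ and put $u=U(x)$. We may assume $u\ge a$. Then $x$ is active in batch 1, because $b_1\le ae^L$ and $L_1\ge L$. If the result exceeds $x$, the strategy never halts early, and one of the following events occurs.

- The threshold $x$ is active in batch $R$, and all outcomes of that batch exceed $x$. This has probability at most $e^{-u}$.
- For some $r<R$, $x$ is active in batch $r$ but $b_{r+1}>ue^{L_{r+1}}$. Let $x'$ be the first threshold with $U(x')>ue^{L_{r+1}}$. Then $x<x'<c_{r+1}\le c_r$, so $x'$ was active in batch $r$ and all outcomes of that batch exceeded it. By (8), this has probability at most $e^{-u(R-r+1)}\le e^{-u}e^{-(R-r)}$.

Summing, $P(Y>x)\le e^{-u}/(1-e^{-1})\le e^{a-u}$. ∎

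### 6.2 A Matching Lower Bound

Consider an instance of Section 5 that consists of a single ladder of $n$ rungs, with $q=1+\eta$ and no routers. Every method has two outcomes. The first claim of Lemma 5.3 holds with $\sigma=(1+\eta)/(\eta k)$.

**Lemma 6.1** *Let $1=n_0\le n_1\le\dots\le n_R=n$ be integers, and put*
$$\theta_r=N\sigma\sum_{t=1}^r\frac{q^{\,n_{t-1}-1}}{n_t-n_{t-1}+1}.$$
*For $0\le r\le R$, every $N$-bound $r$-batch strategy and every set $W$ of $n_r$ consecutive rungs satisfy*
$$\sum_{j\in W}e^{\theta_r\tau_j}\,P(\text{rung }j\text{ is missed})\ge1 .$$

**Proof:** By induction on $r$. A strategy with no batches misses every rung, which settles $r=0$.

For $r\ge1$ we may assume, by linearity, that the strategy is deterministic. Let $G$ be the hazard of its first batch. By Lemma 5.3, one of the top $n_r-n_{r-1}+1$ rungs of $W$, say $j$, has
$$G[j]\le \frac{N\sigma\tau_j}{n_r-n_{r-1}+1}.$$
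Let $W'\subseteq W$ be the $n_{r-1}$ consecutive rungs whose top is $j$. For $l\in W'$ we have $\tau_j\le q^{\,n_{r-1}-1}\tau_l$, and hence
$$e^{\theta_r\tau_l}\ge e^{G[j]}\,e^{\theta_{r-1}\tau_l}.$$

With probability $e^{-G[j]}$ the first batch misses $j$, and so misses all of $W'$. Given any such outcome, the remaining batches form an $N$-bound $(r-1)$-batch strategy, and a rung of $W'$ is missed exactly when that strategy misses it. By the induction hypothesis, the sum over $W'$ alone is at least $e^{-G[j]}e^{G[j]}=1$. ∎

**Theorem 6.2** *If $K/\ln\ln V\to\infty$ and $\ln^*V-R\to\infty$, then*
$$N_R(K,V)=(1+o(1))\,K\ln^{(R+1)}V .$$
*Moreover, for every $\varepsilon>0$ there is a $\delta>0$ with the following property. For all large $V$, on some instance with two-outcome methods and $Cost^{Alt}\le V$, every $R$-batch strategy with at most $(1-\varepsilon)K\ln^{(R+1)}V$ steps costs more than $\exp((\ln V)^\delta)\,C^K$.*

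**Proof:** Put $z=\ln^{(R+1)}V$, which tends to infinity. The upper bound is Theorem 6.1.

For the lower bound put $E_r=\exp^{(r-1)}(z)$, so that $E_R=L$. Take
$$n_r=\lfloor(1-\eta)E_r/\ln q\rfloor\quad(1\le r\le R),\qquad n=n_R,\qquad k=K-n+1 .$$
Then $n=O(L)$, $\tau_n\le e^{\eta L}q^n\le\ln V$, and $k=(1-o(1))K$. Lemma 5.1 and (6) give $C^K\le2n\eta^{-n}=e^{O(L)}$.

Suppose $N\le(1-6\eta)kz$, so that $N\sigma\le(1-5\eta)z/\eta$. For large $z$ we have $n_1\ge(1-2\eta)z/\eta$, and hence $\theta_1=N\sigma/n_1\le1-3\eta$.

For $t\ge2$ and large $z$,
$$q^{\,n_{t-1}}\le E_t^{1-\eta},\qquad n_t-n_{t-1}+1\ge\frac{E_t}{2\eta},\qquad E_{t-1}\ge(t-1)z .$$
Therefore, uniformly in $R$,
$$\theta_R-\theta_1\le\sum_{t\ge2}2zE_t^{-\eta}\le2z\sum_{t\ge2}e^{-\eta(t-1)z}\longrightarrow0 .$$
So $\theta_R\le1-2\eta$ for large $V$. By (6) and Lemma 6.1, every $N$-bound $R$-batch strategy costs at least $e^{\eta\tau_1}$. This is (7). Take $\eta$ small in terms of $\varepsilon$, and take $\delta=\eta/2$. ∎

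**Corollary 6.1** *If $K/\ln\ln V\to\infty$, then $N_R(K,V)=O(K)$ if and only if $R\ge\ln^*V-O(1)$.*

**Proof:** If $R\ge\ln^*V-O(1)$, apply Theorem 6.1 with $\min\{R,\ln^*V-1\}$ batches. The iterated logarithm there is bounded. Otherwise $\ln^*V-R\to\infty$ along a subsequence, and Theorem 6.2 gives $N_R(K,V)/K\to\infty$ along it. ∎

## 7 Related Work

The model and the optimal sequential strategy are due to Einav and Fehling [6]. Eppstein and Lueker [7] show that selecting random variables in advance to minimize their expected minimum is NP-complete.

The closest work studies the expected minimum when each variable can be probed only once. Goel, Guha and Munagala [8] efficiently approximate the best *non-adaptive* choice to any fixed accuracy, after enlarging the budget by a factor $O(\log\log V)$. Wang, Gupta and Williams [10] give an *adaptive* policy within a constant factor of the adaptive optimum, with an enlargement of the same order. This line of work also shows that, at equal budgets, the ratio of the non-adaptive to the adaptive optimum is unbounded. We take from it the use of thresholds and of logarithms of tail probabilities.

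Those guarantees do not determine the budget at which a non-adaptive strategy catches up with an adaptive one, and we know of no earlier tight bound on that budget. Our lower bounds carry over to the probe-once model by listing $K$ copies of each method. Our upper bounds use repetition.

When an expected *maximum* of nonnegative values is to be maximized, adaptivity gains only a constant factor. See Asadpour and Nazerzadeh [3] and Gupta, Nagarajan and Singla [9]. Imitating a simulated run of the adaptive strategy, as in the first component of Lemma 4.1, is a standard device from that literature.

Limited adaptivity has been studied for stochastic covering by Agarwal, Assadi and Khanna [2], and for stochastic knapsack by Barak and Talgam-Cohen [4]. Dughmi et al. [5] study batches in Pandora's box problem. Agarwal, Agarwal, Assadi and Khanna [1] obtain an iterated-logarithm tradeoff for identifying the best of many coins in few rounds. It has the same shape as Theorem 6.2, but there the biases are unknown and the logarithms are of the number of coins. Here all distributions are known, and the logarithms come from the range of the costs.

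## 8 Summary and Future Work

For independent, repeatable methods with free evaluations, we have determined the worst-case number of blind steps needed to replace $K$ optimal generate-and-test steps as $V\to\infty$. The leading constant is exact except when $K=\ln^*V+O(1)$, where only the order is determined. When $K/\ln\ln V\to\infty$ we have also found the tradeoff between batches and steps. In that range, $\ln^*V-O(1)$ batches are necessary and sufficient for constant overhead.

Iterated logarithms grow extremely slowly. For realistic $V$, the useful statement is the explicit bound of Theorem 4.1(a). The lower bounds show that its dependence on $V$ cannot be removed, even for $K=2$.

Three problems remain open. The first is to find $N_R(K,V)$ for $2\le R<K$ when $K=O(\ln\ln V)$. The second is the effect, for small $K$, of bounding the number of outcomes per method, since our routers have many. The third is to extend the upper bounds to the uncertain resource consumption of [6, Section 5.2].
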